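\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calE}{{\cal E}}
\newcommand{\calW}{{\cal W}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbS}{{\mathbb S}}
\newcommand{\Ex}{{\mathbb E}}

\begin{document}

\title{Distributions whose marginals are star-shaped}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every marginal of an elliptically contoured distribution is again elliptically contoured. Kamiya, Takemura and Kuriki introduced the much larger class of star-shaped distributions, whose density contours are dilates of an arbitrary star-shaped surface. We determine when closure under marginalization survives this extension. For $2\le k<p$, we prove that a star-shaped distribution on $\bbR^p$ has star-shaped marginals on all $k$-dimensional subspaces if and only if it is elliptically contoured. No differentiability, convexity, symmetry, monotonicity or moment condition is assumed. More generally, if any distribution has star-shaped $k$-dimensional marginals with continuously varying shapes, then these marginals share one generator, and their shapes are the projections of a single ellipsoid. This ellipsoid need not be centered at the origin, and skewed solutions exist in every dimension. The generators compatible with all ellipsoids in all dimensions are exactly the completely monotone ones.
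\end{abstract}

\section{Introduction}
\label{sec:introduction}

Elliptically contoured distributions owe much of their usefulness to a property inherited from the normal distributions: their linear images are again elliptically contoured (Fang and Zhang \cite{FZ90}). A model for $p$ variables is therefore also a model for any $k$ contrasts or portfolios formed from them. The price is that the contours must be concentric ellipsoids, which excludes skewness.

Kamiya, Takemura and Kuriki \cite{KTK08} removed this restriction. Their star-shaped distributions have densities $h(r(x))$, where $r$ is any positive, continuous and positively homogeneous function. Such densities are also known as $v$-spherical (Fern\'andez, Osiewalski and Steel \cite{FOS95}) and, for decreasing $h$, as homothetic (Balkema and Nolde \cite{BN10}). Kamiya \cite{Kam17} used the fact that the distribution of the direction $x/\|x\|$ determines the shape of the contours, whatever $h$ is, to estimate the shape consistently. Other estimation methods were developed by Liebscher and Richter \cite{LR16} and by Xu and Samworth \cite{XS21}.

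These works leave open how far the larger class is compatible with linear maps. The $l_q$-spherical distributions keep their form when coordinates are deleted, so a non-elliptical distribution can have some star-shaped marginals. The question is whether its marginals on all subspaces of a given dimension can be star-shaped. This matters for inference, since a shape estimated from projected data describes the contours of those data only if the projection is star-shaped.

In this paper we answer the question. Let $2\le k<p$. As in \cite{KTK08} and \cite{Kam17}, star-shapedness always refers to the origin.
\begin{itemize}
\item A star-shaped distribution on $\bbR^p$ all of whose $k$-dimensional marginals are star-shaped is elliptically contoured (Theorem \ref{th:elliptical}). Nothing is assumed beyond the definition.
\item If the $k$-dimensional marginals of an arbitrary distribution are star-shaped, and their shapes vary continuously with the subspace, then the shapes are the projections of one ellipsoid and the generator is common to all of them (Theorem \ref{th:main}).
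\item Every ellipsoid containing the origin in its interior occurs, whether or not it is centered there. A generator can be combined with all such ellipsoids in all dimensions if and only if it is completely monotone (Theorem \ref{th:skew}).
\end{itemize}

If a star-shaped density is twice differentiable at the origin with a nonzero Hessian, Taylor's formula shows at once that its contours are centered ellipsoids. The skewed solutions show that this reasoning cannot cover the general case. Our starting point is instead the separation of shape and generator used in \cite{Kam17}. We weight the direction by imaginary powers of the length and continue analytically in the exponent. This removes the generators, and leaves a family of equations strong enough to force first the differentiability of the shapes and then their form.

The closest earlier results that we know of impose the form of the marginals in advance. Eaton \cite{Eat81} studied distributions whose one-dimensional marginals agree up to scale. Kano \cite{Kan94} characterized the families of elliptical densities that are consistent under marginalization, in the line of Schoenberg \cite{Sch38}. Ilmavirta and Paternain \cite{IP19} showed that a smooth strictly convex Euclidean domain carrying an integrable function with constant X-ray transform is a ball. In our problem both the shape and the generator are unknown and may change with the subspace. The analytic ideas that we borrow are credited where they are used.

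The paper proceeds as follows. Section \ref{sec:star-shaped} contains the definitions and two integral formulas. We eliminate the generators in Section \ref{sec:elimination}, prove differentiability in Section \ref{sec:regularity}, identify the shapes in Section \ref{sec:ellipsoid}, and deduce the two characterizations in Section \ref{sec:theorems}. Section \ref{sec:examples} treats the skewed solutions and the non-ellipsoidal shapes, and Section \ref{sec:remarks} discusses the assumptions.

\section{Star-shaped distribution and its marginals}
\label{sec:star-shaped}

In this section, we fix the terminology and formulate the problem.

Let $E\subset\bbR^p$ be a subspace of dimension $k\ge1$ with unit sphere $\bbS_E$. A {\it gauge} on $E$ is a continuous function $r:E\setminus\{0\}\to\bbR_{>0}$ with $r(ty)=tr(y)$ for $t>0$. We put $r(0)=0$ and call $\calZ=\{r\le1\}$ its {\it body}; the boundary of $\calZ$ is the {\it shape}. A random vector $y$ in $E$ is {\it star-shaped} if it has a density $h(r(y))$, where $r$ is a gauge and the {\it generator} $h\ge0$ is measurable. A random vector in $\bbR^p$ is {\it elliptically contoured} if its characteristic function depends only on $\xi^T\Sigma\xi$ for some positive definite $\Sigma$.

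Under the substitution $y=tu/r(u)$, $u\in\bbS_E$, we have $dy=t^{k-1}r(u)^{-k}\,dt\,du$. Hence an absolutely continuous $y$ is star-shaped with gauge $r$ if and only if its length $R=r(y)$ is independent of its direction $y/\|y\|$ and the direction has a density proportional to $r(u)^{-k}$ (cf.\ Theorem 4.1 of \cite{KTK08}). In particular, the distribution determines $\calZ$ up to a dilation. The density of $R$ is $k|\calZ|t^{k-1}h(t)$, where $|\calZ|$ is the volume of $\calZ$.

Write $t_+^z=t^z$ for $t>0$ and $t_+^z=0$ otherwise. For $\xi\in E\setminus\{0\}$, the function
\[
J(\calZ,\xi,z):=\frac1{|\calZ|}\int_\calZ(\xi^Ty)_+^z\,dy
\]
is holomorphic in ${\rm Re}\,z>-1$. The same substitution gives, for star-shaped $y$,
\begin{equation}
\label{eq:one-dim}
\Ex\bigl[(\xi^Ty)_+^z\bigr]=\frac{k+z}{k}\,\Ex[R^z]\,J(\calZ,\xi,z),
\qquad z\in i\bbR .
\end{equation}

The orthogonal projection of a vector or a set onto a subspace $V$ is denoted by the subscript $V$. Let $V$ be a nonzero proper subspace of $E$, and put $\hat h(\sigma)=\int_0^\infty t^{\sigma-1}h(t)\,dt$. Substituting $y=t(u+w)$ with $u\in\bbS_V$ and $w\in E\cap V^\perp$, so that $dy=t^{k-1}\,dt\,du\,dw$, we obtain
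\begin{equation}
\label{eq:projection}
\Ex\left[\|y_V\|^z\,1_B\!\left(\frac{y_V}{\|y_V\|}\right)\right]
=\hat h(k+z)\int_B\int_{E\cap V^\perp}r(u+w)^{-k-z}\,dw\,du
\end{equation}
for $z\in i\bbR$ and Borel sets $B\subset\bbS_V$. The inner integral is continuous in $u$ and holomorphic in ${\rm Re}\,z>-\dim V$. The factor $\hat h(k+z)$ is continuous on $i\bbR$ and nonzero near $z=0$. Since $z$ is imaginary, neither formula requires moments.

Now let $x$ be any random vector in $\bbR^p$. We consider the following conditions.
\begin{itemize}
\item[$(S_k)$] $x_E$ is star-shaped for every $k$-dimensional subspace $E$.
\item[$(C_k)$] The density $f_E(u)$ of the direction of $x_E$ is jointly continuous in $(E,u)$, where $\dim E=k$ and $u\in\bbS_E$.
\end{itemize}
Condition $(S_k)$ is equivalent to the star-shapedness of $Ax$ for all $k\times p$ matrices $A$ of rank $k$. Under $(S_k)$, condition $(C_k)$ says that the suitably scaled shapes vary continuously.

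For $k<p$, condition $(C_k)$ holds whenever the direction of $x$ has a continuous density $f$. Indeed, $f_E$ depends only on the law of that direction, and the substitution used for \eqref{eq:projection} gives
\[
f_E(u)=\int_{E^\perp}f\!\left(\frac{u+w}{\|u+w\|}\right)(1+\|w\|^2)^{-p/2}\,dw .
\]
In particular, {\it $(C_k)$ is automatic when $x$ is star-shaped.}

We shall also use the following elementary fact. A function whose restriction to every two-dimensional subspace is a linear form, or a quadratic form, is itself a linear form, or a quadratic form, respectively. The quadratic case follows from the parallelogram law (Jordan and von Neumann \cite{JvN35}).

\section{Determination of the shape}
\label{sec:determination}

In this section, we show that the marginal bodies are ellipsoids (Sections \ref{sec:elimination}--\ref{sec:ellipsoid}) and then fit these ellipsoids together (Section \ref{sec:theorems}).

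Until the end of Section \ref{sec:ellipsoid}, we assume $2\le k<p$, $(S_k)$ and $(C_k)$. We write the density of $x_E$ as $h_E(r_E(y))$, with $r_E=f_E^{-1/k}$ on $\bbS_E$.

\subsection{Elimination of the generators}
\label{sec:elimination}

In this subsection, we reduce the problem to one about planes in $\bbR^3$, in which no generator appears.

Fix a $k$-dimensional subspace $E_0$ and a plane $F_0\subset E_0$. Here and below, a plane is a two-dimensional linear subspace. Let $W=E_0\cap F_0^\perp$, choose a unit vector orthogonal to $E_0$, and identify the span of $F_0$ and this vector with $\bbR^3$, so that $F_0=\bbR^2\times\{0\}$. For each plane $F\subset\bbR^3$, the subspace $W\oplus F$ has dimension $k$. Put
\[
\rho_F(u):=1/r_{W\oplus F}(u),\qquad u\in\bbS_F .
\]
This function is positive and jointly continuous in $(F,u)$. For an orthonormal basis $\xi,\eta$ of $F$ and ${\rm Re}\,\sigma>1$, define
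\begin{equation}
\label{eq:N}
N_\sigma(F,\xi):=\int_{\bbR}r_{W\oplus F}(\xi+s\eta)^{-\sigma}\,ds
=\int_{\bbS_F}(\xi^Tu)_+^{\sigma-2}\rho_F(u)^\sigma\,du .
\end{equation}
It is holomorphic in $\sigma$, continuous in $(F,\xi)$, and positive for real $\sigma$.

Apply \eqref{eq:projection} to $y=x_{W\oplus F}$ and $V=W\oplus\bbR\xi$. The left side does not depend on the plane $F$ containing $\xi$. Neither, therefore, does its continuous density, which we evaluate at $u=\xi$. We find that
\[
\hat h_{W\oplus F}(\sigma)N_\sigma(F,\xi),\qquad \sigma\in k+i\bbR,
\]
does not depend on $F\ni\xi$.

Take unit vectors $\xi_1,\xi_2,\xi_3$, put $\xi_4=\xi_1$, and let $F_j$ be a plane containing $\xi_j$ and $\xi_{j+1}$. For $\sigma\in k+i\bbR$ near $k$, the three factors $\hat h_{W\oplus F_j}(\sigma)$ are nonzero and can be cancelled, so that
\begin{equation}
\label{eq:cocycle}
\prod_{j=1}^3N_\sigma(F_j,\xi_j)=\prod_{j=1}^3N_\sigma(F_j,\xi_{j+1}).
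\end{equation}
By analytic continuation, \eqref{eq:cocycle} holds for all real $\sigma>1$.

For such $\sigma$, fix a unit vector $\xi_0$ and set $\Psi_\sigma(\xi):=N_\sigma(F,\xi)/N_\sigma(F,\xi_0)$, where $F$ contains $\xi_0$ and $\xi$. Taking $\xi_1=\xi_3=\xi_0$ in \eqref{eq:cocycle} shows that the choice of $F$ is immaterial. Since the set of planes is compact, it follows that $\Psi_\sigma$ is continuous on $\bbS^2$. Taking $\xi_1=\xi_0$ and $F_2=F$ shows that, for every plane $F$, the ratio $\Psi_\sigma(\xi)/N_\sigma(F,\xi)$ is constant on $\bbS_F$. Thus
\begin{equation}
\label{eq:consistent}
\Psi_\sigma(\xi)=a_\sigma(F)\int_{\bbS_F}(\xi^Tu)_+^{\sigma-2}\rho_F(u)^\sigma\,du,
\qquad \xi\in\bbS_F,\quad\sigma>1,
\end{equation}
with positive continuous functions $\Psi_\sigma$ and $a_\sigma$. The next two subsections use nothing else about $x$.

\subsection{Differentiability of the shapes}
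\label{sec:regularity}

In this subsection, we show that the validity of \eqref{eq:consistent} for two exponents forces the existence of square-integrable derivatives.

Let $G$ be the set of orthonormal pairs $(\xi,\eta)$ in $\bbR^3$. We identify it with $SO(3)$ and give it the Haar probability measure. Let
\[
O_t(\xi,\eta)=(\xi\cos t+\eta\sin t,\ -\xi\sin t+\eta\cos t).
\]
We recall the standard harmonic analysis on $G$ (Vilenkin \cite{Vil68}). There are orthogonal decompositions
\[
L^2(G)=\bigoplus_{l\ge0}H_l,\qquad H_l=\bigoplus_{|m|\le l}H_{l,m},
\]
where $H_l$ is the finite-dimensional space of matrix coefficients of the representation of degree $l$, and $\varphi\circ O_t=e^{imt}\varphi$ on $H_{l,m}$. Finite sums from these spaces are uniformly dense in $C(G)$, and
\begin{equation}
\label{eq:CG}
H_{l',m'}\cdot H_{l,m}\subset\bigoplus_{|d|\le l'}H_{l+d,m+m'} .
\end{equation}
Let $\Pi_{l,m}$ be the projection onto $H_{l,m}$, taken to be zero unless $|m|\le l$.

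A spherical harmonic $Y(\xi)$ of degree $l$ belongs to $H_l$ and satisfies $\langle Y\circ O_t,Y\rangle=P_l(\cos t)\|Y\|^2$, where $P_l$ is the Legendre polynomial. Consequently
\begin{equation}
\label{eq:weights}
\|\Pi_{l,m}Y\|^2=\pi_{l,m}\|Y\|^2,
\qquad\text{where}\quad P_l(\cos t)=\sum_m\pi_{l,m}e^{imt}.
\end{equation}
By the Mehler--Heine formula, $P_l(\cos(t/(l+1)))$ tends to the Bessel function $J_0(t)$. Hence the probability measure with mass $\pi_{l,m}$ at $m/(l+1)$ converges weakly, as $l\to\infty$, to the arcsine law $\pi^{-1}(1-s^2)^{-1/2}ds$ on $[-1,1]$.

For $\sigma>1$, consider the bounded operator
\[
K_\sigma\varphi=\int_{-\pi/2}^{\pi/2}(\cos t)^{\sigma-2}\,\varphi\circ O_t\,dt .
\]
On $H_{l,m}$ it is multiplication by Cauchy's integral
\begin{equation}
\label{eq:lambda}
\lambda_m=\int_{-\pi/2}^{\pi/2}(\cos t)^{\sigma-2}e^{imt}\,dt
=\frac{2^{2-\sigma}\pi\,\Gamma(\sigma-1)}
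{\Gamma(\frac{\sigma+m}2)\,\Gamma(\frac{\sigma-m}2)} .
\end{equation}
Suppose $\sigma$ is not an integer. Then no $\lambda_m$ vanishes. By the reflection formula and Stirling's formula, $|\lambda_m|(1+|m|)^{\sigma-1}$ lies between two positive constants depending only on $\sigma$.

Let $\calW_\sigma$ be the space of $\varphi\in L^2(G)$ for which $K_\sigma\varphi$ is a function of $\xi$ alone. With $F={\rm span}(\xi,\eta)$, equation \eqref{eq:consistent} says that
\[
M_\sigma(\xi,\eta):=a_\sigma(F)\rho_F(\xi)^\sigma
\]
belongs to $\calW_\sigma$. The next lemma shows that rapidly oscillating elements of two different spaces $\calW_\sigma$ cannot match each other. Its proof is an elementary instance of the method of defect measures of Tartar \cite{Tar90} and G\'erard \cite{Ger91}.

\begin{lemma}
\label{lem:compact}
Let $1<\sigma<\sigma'$ be non-integers, and let $b,b'$ be positive continuous functions on $G$. Suppose that $\varphi_n\in\calW_\sigma$ and $\varphi_n'\in\calW_{\sigma'}$ converge weakly to zero, and that
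\[
\|b\varphi_n-b'\varphi_n'-\psi_n\|\to0
\]
for some $\psi_n\in L^2(G)$ invariant under all $O_t$. Then $\|\varphi_n\|\to0$ and $\|\varphi_n'\|\to0$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume $\|\varphi_n\|\to\alpha$ and $\|\varphi_n'\|\to\alpha'$. For a real continuous function $\chi$ on $[-1,1]$, put
\[
T_\chi=\sum_{l,m}\chi\Bigl(\frac m{l+1}\Bigr)\Pi_{l,m},
\qquad
I_\sigma(\chi)=\int_{-1}^1\frac{\chi(s)^2|s|^{2\sigma-2}}{\sqrt{1-s^2}}\,ds .
\]

Let $\varphi\in\calW_\sigma$, and expand $K_\sigma\varphi=\sum_lY_l$ in spherical harmonics. By \eqref{eq:weights}, $\|\Pi_{l,m}\varphi\|^2=\pi_{l,m}\lambda_m^{-2}\|Y_l\|^2$. So $T_\chi$ multiplies the squared norm of the $H_l$-component of $\varphi$ by
\[
\gamma_l=\frac{\sum_m\pi_{l,m}\lambda_m^{-2}\chi(m/(l+1))^2}{\sum_m\pi_{l,m}\lambda_m^{-2}} .
\]
Divide the numerator and the denominator by $(l+1)^{2\sigma-2}$. The bounds on $\lambda_m$ and the arcsine limit show that all limit points of $\gamma_l$ lie between $C^{-1}I_\sigma(\chi)$ and $CI_\sigma(\chi)$, where $C$ depends only on $\sigma$. For each fixed $l$, the $H_l$-component of $\varphi_n$ tends to zero. Therefore
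\begin{equation}
\label{eq:defect}
C^{-1}I_\sigma(\chi)\alpha^2\le\liminf_n\|T_\chi\varphi_n\|^2
\le\limsup_n\|T_\chi\varphi_n\|^2\le CI_\sigma(\chi)\alpha^2 .
\end{equation}
The same holds for $\varphi_n'$, with $\sigma'$ and $\alpha'$.

Next, the commutator of $T_\chi$ with multiplication by any $b\in C(G)$ is compact. By uniform approximation, it is enough to check this for $b\in H_{l',m'}$. By \eqref{eq:CG}, the commutator is then the sum over $|d|\le l'$ of the operators
\[
\sum_{l,m}\left\{\chi\Bigl(\frac{m+m'}{l+d+1}\Bigr)-\chi\Bigl(\frac m{l+1}\Bigr)\right\}
\Pi_{l+d,m+m'}\,b\,\Pi_{l,m},
\]
where only terms with both projections nonzero are included. These terms have finite rank, orthogonal initial spaces and orthogonal ranges. Their norms tend to zero as $l\to\infty$, uniformly in $m$, because $\chi$ is uniformly continuous. This proves compactness.

Now take $\chi\not\equiv0$ supported in $[\epsilon,2\epsilon]$, where $0<\epsilon<1/2$. Then $T_\chi\psi_n=0$, since $\psi_n$ has only components with $m=0$. Compact operators send weakly null sequences to norm null sequences, so
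\[
\|b\,T_\chi\varphi_n-b'\,T_\chi\varphi_n'\|\to0 .
\]
The functions $b$ and $b'$ are bounded above and away from zero. Hence \eqref{eq:defect} gives
\[
C_1^{-1}I_{\sigma'}(\chi)\alpha'^2\le I_\sigma(\chi)\alpha^2\le C_1I_{\sigma'}(\chi)\alpha'^2,
\]
with $C_1$ independent of $\chi$. But $I_{\sigma'}(\chi)\le(2\epsilon)^{2(\sigma'-\sigma)}I_\sigma(\chi)$. Letting $\epsilon\to0$ in the second inequality gives $\alpha=0$, and then the first gives $\alpha'=0$.
\end{proof}

We apply the lemma to difference quotients. For $g\in SO(3)$, let
\[
\Delta_g\varphi(\xi,\eta)=\varphi(g\xi,g\eta)-\varphi(\xi,\eta).
\]
The operator $\Delta_g$ commutes with composition by $O_t$ and preserves $\calW_\sigma$. Fix a non-integer $\sigma>1$ and put $\sigma'=\sigma+1$. We claim that, for some constant $C$,
\begin{equation}
\label{eq:lipschitz}
d(g):=\|\Delta_gM_\sigma\|+\|\Delta_gM_{\sigma'}\|\le C\|g-I\|,
\qquad g\in SO(3).
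\end{equation}

Otherwise there are $g_n$ with $d(g_n)/\|g_n-I\|\to\infty$. Since $d$ is bounded, $g_n\to I$. Put
\[
\varphi_n=\frac{\Delta_{g_n}M_\sigma}{d(g_n)},\qquad
\varphi_n'=\frac{\Delta_{g_n}M_{\sigma'}}{d(g_n)},\qquad
\psi_n=\frac{\Delta_{g_n}(\sigma'\log M_\sigma-\sigma\log M_{\sigma'})}{d(g_n)} .
\]
For smooth $\zeta$ we have $\langle\Delta_gM_\sigma,\zeta\rangle=\langle M_\sigma,\Delta_{g^{-1}}\zeta\rangle=O(\|g-I\|)$. Thus the bounded sequence $\varphi_n$ is weakly null, and so is $\varphi_n'$. The function $\psi_n$ is invariant under $O_t$, because $\rho_F$ cancels in $\sigma'\log M_\sigma-\sigma\log M_{\sigma'}$. By positivity and uniform continuity,
\[
\Delta_{g_n}\log M_\sigma=(M_\sigma^{-1}+o(1))\,\Delta_{g_n}M_\sigma
\]
with $o(1)$ uniform on $G$, and likewise for $\sigma'$. So Lemma \ref{lem:compact} applies with $b=\sigma'/M_\sigma$ and $b'=\sigma/M_{\sigma'}$. Its conclusion contradicts $\|\varphi_n\|+\|\varphi_n'\|=1$, and \eqref{eq:lipschitz} is proved.

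Difference quotients that are bounded in $L^2$ yield weak derivatives in $L^2$, and the infinitesimal rotations span every tangent space of $G$. Hence, in the usual notation for Sobolev spaces,
\begin{equation}
\label{eq:sobolev}
M_\sigma\in W^{1,2}(G)\quad\text{for every non-integer }\sigma>1 .
\end{equation}

\subsection{Ellipsoidal shape}
\label{sec:ellipsoid}

In this subsection, we turn \eqref{eq:consistent} into a differential equation and solve it.

For $v\in\bbR^2$, let $F_v=\{(\zeta,v^T\zeta):\zeta\in\bbR^2\}$. These planes include $F_0$ and are dense among all planes. Define $A_v:F_v\to\bbR^2$ by $A_vy=(y_1,y_2)+y_3v$. Then $y^T(\zeta,v^T\zeta)=(A_vy)^T\zeta$, and the singular values of $A_v$ are $1$ and $\kappa(v):=(1+\|v\|^2)^{1/2}$.

Put $e(\theta)=(\cos\theta,\sin\theta)$. Let $\varrho(v,\theta)$ be the radius, in the direction $e(\theta)$, of the image under $A_v$ of the planar body $\{tu:u\in\bbS_{F_v},\ 0\le t\le\rho_{F_v}(u)\}$. As $A_v$ does not shorten vectors, $\varrho$ is bounded away from zero. For non-integer $\sigma>1$, set
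\[
q_\sigma(v,\theta):=a_\sigma(F_v)\varrho(v,\theta)^\sigma/\kappa(v).
\]
Let $\xi$ be the unit vector along $A_v^{-1}e(\theta)$, and complete it to an orthonormal basis $(\xi,\eta)$ of $F_v$ with $\xi\times\eta$ pointing upward. The map $(v,\theta)\mapsto(\xi,\eta)$ is a diffeomorphism onto an open subset of $G$, and $q_\sigma=M_\sigma(\xi,\eta)\|A_v\xi\|^\sigma/\kappa(v)$. By \eqref{eq:sobolev}, the positive continuous function $q_\sigma$ belongs to $W^{1,2}_{\rm loc}$.

Extend $\Psi_\sigma$ homogeneously with degree $\sigma-2$. The integral in \eqref{eq:consistent} is $\sigma$ times the integral of $(\xi^Ty)_+^{\sigma-2}$ over the planar body. Changing variables by $A_v$, we obtain
\begin{equation}
\label{eq:chart}
\Psi_\sigma\bigl(e(\theta),v^Te(\theta)\bigr)
=\int_{-\pi/2}^{\pi/2}(\cos t)^{\sigma-2}q_\sigma(v,\theta+t)\,dt .
\end{equation}
With $\partial=(\partial_{v_1}-i\partial_{v_2})/2$ and $\bar\partial=(\partial_{v_1}+i\partial_{v_2})/2$, introduce
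\[
D=e(\theta)^T\nabla_v=e^{i\theta}\partial+e^{-i\theta}\bar\partial,
\qquad
D^\perp=e'(\theta)^T\nabla_v=i(e^{i\theta}\partial-e^{-i\theta}\bar\partial).
\]
The left side of \eqref{eq:chart} is annihilated by $D^\perp$ in the sense of distributions. If $q_{\sigma,n}(v)$ denotes the $n$th Fourier coefficient of $q_\sigma(v,\cdot)$, this means that $\lambda_{n-1}\partial q_{\sigma,n-1}=\lambda_{n+1}\bar\partial q_{\sigma,n+1}$. By \eqref{eq:lambda}, $\lambda_{n+1}/\lambda_{n-1}=(\sigma-n-1)/(\sigma+n-1)$. Hence, for all integers $n$,
\begin{equation}
\label{eq:ladder}
(n+\sigma-1)\,\partial q_{\sigma,n-1}+(n-\sigma+1)\,\bar\partial q_{\sigma,n+1}=0 .
\end{equation}
Comparing Fourier coefficients, we see that \eqref{eq:ladder} is equivalent to
\begin{equation}
\label{eq:john}
\partial_\theta Dq_\sigma+(\sigma-1)D^\perp q_\sigma=0 .
\end{equation}
This is the ultrahyperbolic equation of John \cite{Joh38} for X-ray transforms, written for homogeneous functions.

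We first use it to determine how $a_\sigma$ depends on $\sigma$. Comparing several functions of one phase is a device familiar from the theory of progressing waves (Friedlander \cite{Fri47}). The weak form of \eqref{eq:john} is
\[
\int\{Dq_\sigma\,\partial_\theta\zeta-(\sigma-1)\zeta D^\perp q_\sigma\}\,dv\,d\theta=0 .
\]
Since $q_\sigma\in W^{1,2}_{\rm loc}$, it holds for all compactly supported $\zeta\in W^{1,2}$. We may therefore take for $\zeta$ a smooth test function divided by $q_\sigma$. It follows that $L=\log q_\sigma$ satisfies
\[
\partial_\theta DL+(DL)(\partial_\theta L)+(\sigma-1)D^\perp L=0 .
\]
Let $\ell(v)$ be the mean of $\log\varrho(v,\theta)$ over $\theta$. Then $L=\beta_\sigma+\sigma w$, where
\[
w=\log\varrho-\ell,\qquad
\beta_\sigma(v)=\log a_\sigma(F_v)-\log\kappa(v)+\sigma\ell(v).
\]
As $\beta_\sigma$ is the mean of $L$ over $\theta$, both $\beta_\sigma$ and $w$ are in $W^{1,2}_{\rm loc}$. Substitute, use $\partial_\theta D\beta_\sigma=D^\perp\beta_\sigma$, and divide by $\sigma$. The result is
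\begin{equation}
\label{eq:affine}
D^\perp\beta_\sigma+(\partial_\theta w)D\beta_\sigma
=-\partial_\theta Dw-\sigma(\partial_\theta w)Dw-(\sigma-1)D^\perp w .
\end{equation}

The right side of \eqref{eq:affine} is affine in $\sigma$, because $w$ does not depend on $\sigma$. Take non-integers $\sigma_1,\sigma_2,\sigma_3>1$ and real numbers $t_j$ with $\sum t_j=\sum t_j\sigma_j=0$. Then
\[
\beta:=\sum_jt_j\beta_{\sigma_j}=\sum_jt_j\log a_{\sigma_j}(F_v)
\]
satisfies $D^\perp\beta+(\partial_\theta w)D\beta=0$ almost everywhere. For almost every $v$, the function
\[
\theta\longmapsto\exp\{w(v,\theta)\}\,e(\theta)^T\nabla\beta(v)
\]
is thus absolutely continuous with derivative zero. It vanishes for some $\theta$, hence for all $\theta$, and so $\nabla\beta(v)=0$. Consequently $\beta$ is constant. By continuity, $\sum_jt_j\log a_{\sigma_j}(F)$ is the same for all planes $F$. In other words, $\log a_\sigma(F)-\log a_\sigma(F_0)$ is affine in $\sigma$:
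\begin{equation}
\label{eq:power}
a_\sigma(F)=a_\sigma(F_0)\,\mu(F)\,\nu(F)^\sigma .
\end{equation}
The positive functions $\mu$ and $\nu$ are determined by two values of $\sigma$. They are therefore continuous on the compact set of planes, and bounded above and away from zero.

Formula \eqref{eq:power} permits a second analytic continuation. The functions
\[
\tilde q_\sigma(v,\theta):=\frac{\mu(F_v)}{\kappa(v)}\{\nu(F_v)\varrho(v,\theta)\}^\sigma
\]
are entire in $\sigma$, and they satisfy \eqref{eq:ladder} for non-integer $\sigma>1$. After pairing with a test function in $v$, the identity theorem shows that they satisfy \eqref{eq:ladder} for every complex $\sigma$.

Take $\sigma=-j$ with $j=1$ or $2$. Since $\nu\varrho$ is bounded away from zero, $\tilde q_{-j}$ tends to zero uniformly in $\theta$ as $\|v\|\to\infty$. For $n=j+1$, the first coefficient in \eqref{eq:ladder} vanishes, so $\bar\partial\tilde q_{-j,j+2}=0$. By Weyl's lemma and Liouville's theorem, $\tilde q_{-j,j+2}=0$. Using $n=j+3,j+5,\ldots$ in turn, we get in the same way
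\[
\tilde q_{-j,j+2}=\tilde q_{-j,j+4}=\tilde q_{-j,j+6}=\cdots=0 .
\]
Recursions of this kind on Fourier coefficients are used in integral geometry by Guillemin and Kazhdan \cite{GK80}.

Write $r=r_{E_0}$. At $v=0$, the real function $\tilde q_{-j}$ is a constant multiple of $r^j$ on the unit circle of $F_0$. So on that circle $r$ has no frequencies $\pm3,\pm5,\ldots$, and $r^2$ has no frequencies $\pm4,\pm6,\ldots$. This says that, on $F_0$,
\[
r(y)-r(-y)\ \text{ is linear},\qquad
r(y)^2+r(-y)^2\ \text{ is a quadratic form}.
\]
As $F_0\subset E_0$ was arbitrary, the same is true on $E_0$.

Let $b^Ty$ be the odd part of $r$. The square of its even part is the quadratic form $Q(y)=\{r(y)^2+r(-y)^2\}/2-(b^Ty)^2$. Hence
\[
r(y)=Q(y)^{1/2}+b^Ty,
\]
and $Q(y)-(b^Ty)^2=r(y)r(-y)$ is positive definite. The body $\{r\le1\}$ equals $\{Q(y)-(b^Ty)^2+2b^Ty\le1\}$. We have proved that
\begin{equation}
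\label{eq:ellipsoids}
\text{the body of every $k$-dimensional marginal is an ellipsoid.}
\end{equation}

\subsection{Characterization theorems}
\label{sec:theorems}

In this subsection, we assemble the ellipsoids and locate their center. The argument uses only $(S_k)$ and \eqref{eq:ellipsoids}, and not $(C_k)$.

Write the body $\calZ_E$ of $x_E$ as $\{c_E+\Sigma_E^{1/2}b:b\in E,\ \|b\|\le1\}$. We now dilate it so that the smallest median of the corresponding length $R_E$ is one. For $\xi\in E\setminus\{0\}$, put
\[
s_E(\xi)=(\xi^T\Sigma_E\xi)^{1/2},\qquad \tau_E(\xi)=c_E^T\xi/s_E(\xi).
\]
Since the origin is interior to $\calZ_E$, we have $|\tau_E(\xi)|<1$. Let $U_k$ be a coordinate of a uniform point in the $k$-dimensional unit ball; its density is proportional to $(1-t^2)^{(k-1)/2}$. With $\Phi_k(\tau,z)=\Ex[(\tau+U_k)_+^z]$, formula \eqref{eq:one-dim} becomes
\begin{equation}
\label{eq:glue}
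\Ex\bigl[(\xi^Tx)_+^z\bigr]
=\frac{k+z}k\,\Ex[R_E^z]\,s_E(\xi)^z\,\Phi_k(\tau_E(\xi),z),
\qquad z\in i\bbR .
\end{equation}

The left side does not depend on $E\ni\xi$. As $\Phi_k(\tau,0)$ is strictly increasing in $\tau\in(-1,1)$, neither does $\tau(\xi):=\tau_E(\xi)$. The zeros of the holomorphic function $\Phi_k(\tau,\cdot)$ are isolated, so \eqref{eq:glue} also determines the characteristic function of $\log\{s_E(\xi)R_E\}$. Comparing medians, we see that $s(\xi):=s_E(\xi)$ and the law of $R_E$ do not depend on $E\ni\xi$. Because $k\ge2$, any two $k$-dimensional subspaces meet a third one nontrivially. Thus all $R_E$ have one density, which we write as $kt^{k-1}h(t)$.

On every plane, $s^2$ is a positive definite quadratic form and $s\tau$ is linear. So $s(\xi)^2=\xi^T\Sigma\xi$ and $s(\xi)\tau(\xi)=c^T\xi$ on $\bbR^p$. The ellipsoid
\begin{equation}
\label{eq:E}
\calE=\{c+\Sigma^{1/2}b:\|b\|\le1\}
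\end{equation}
has the positive support function $s(1+\tau)$. It therefore contains the origin in its interior, and $\calE_E=\calZ_E$ for every $E$. With $r_E$ now denoting the gauge of $\calE_E$,
\begin{equation}
\label{eq:form}
x_E\sim\frac{h(r_E(y))}{|\calE_E|}\,dy
\qquad\text{for every $E$ of dimension $k$.}
\end{equation}

If $c=0$, then the law of $\xi^Tx/s(\xi)$ does not depend on $\xi$, and $x$ is elliptically contoured. Conversely, if $x$ is elliptically contoured, then $\Pr(\xi^Tx>0)=1/2$ for all $\xi\ne0$, so $\tau\equiv0$ and $c=0$.

Suppose finally that $x_V$ is star-shaped, with body $\calZ$, for one subspace $V$ of dimension $j\ne k$. Compare \eqref{eq:one-dim} for $x_V$ with \eqref{eq:glue}. For nonzero $\xi,\xi'\in V$ and small imaginary $z$, we get
\[
J(\calZ,\xi,z)\,s(\xi')^z\,\Phi_k(\tau(\xi'),z)
=J(\calZ,\xi',z)\,s(\xi)^z\,\Phi_k(\tau(\xi),z).
\]
By analytic continuation this holds for all $z>0$. Take $z$th roots and let $z\to\infty$. We find that $\max_{y\in\calZ}\xi^Ty$ is proportional to $s(\xi)(1+\tau(\xi))$ on $V$. After a dilation, the convex hull of $\calZ$ is therefore $\calE_V$. Every boundary point of $\calE_V$ is extreme and so belongs to $\calZ$. Since $\calZ$ is star-shaped, $\calZ=\calE_V$.

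Taking $z=0$ in \eqref{eq:one-dim} and \eqref{eq:glue} now gives $\Phi_j(\tau(\xi),0)=\Phi_k(\tau(\xi),0)$, that is,
\[
\Pr(|U_j|<|\tau(\xi)|)=\Pr(|U_k|<|\tau(\xi)|),\qquad\xi\in V\setminus\{0\}.
\]
The ratio of the densities of $|U_j|$ and $|U_k|$ is strictly monotone, so their distribution functions differ at every point of $(0,1)$. Hence $\tau=0$ on $V$, which means $c_V=0$.

Since \eqref{eq:form} plainly implies $(S_k)$ and $(C_k)$, we have arrived at our main theorem.

\begin{theorem}
\label{th:main}
Let $2\le k<p$, and let $x$ be a random vector in $\bbR^p$. Then $(S_k)$ and $(C_k)$ hold if and only if \eqref{eq:form} holds for a single generator $h$ and a single ellipsoid $\calE$ containing the origin in its interior.

In that case, $x$ is elliptically contoured if and only if the center $c$ of $\calE$ is the origin. If $x_V$ is star-shaped for a subspace $V$ of dimension different from $k$, then its body is a dilate of $\calE_V$ and $c_V=0$.
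\end{theorem}

Now assume $(S_k)$ and $(S_j)$, where $2\le k<j\le p$, but do not assume $(C_k)$. Any $k$-dimensional $E$ lies in a $j$-dimensional $V$. The vector $x_V$ is star-shaped, so it satisfies $(C_k)$ as well as $(S_k)$ inside $V$. By Theorem \ref{th:main}, applied in $V$, the body of $x_E$ is an ellipsoid centered at the origin. Thus \eqref{eq:ellipsoids} holds for $x$, and the argument of this subsection gives \eqref{eq:form} with $c=0$. Together with the known closure property of elliptically contoured distributions, this proves the following characterization.

\begin{theorem}
\label{th:elliptical}
Let $2\le k<j\le p$. A random vector in $\bbR^p$ satisfying $(S_k)$ and $(S_j)$ is elliptically contoured.

In particular, let $x\sim h(r(x))dx$ be star-shaped in $\bbR^p$, with any gauge $r$ and any generator $h$. Then all $k$-dimensional marginals of $x$ are star-shaped if and only if $r(x)=(x^T\Sigma^{-1}x)^{1/2}$ for a positive definite matrix $\Sigma$.
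\end{theorem}

The restriction $k\ge2$ is necessary, because every symmetric density on the line is star-shaped.

\section{Illustrations by examples}
\label{sec:examples}

In this section, we show that off-center ellipsoids occur in Theorem \ref{th:main} (Section \ref{sec:skew}), and we examine how many marginals are lost when the shape is not a centered ellipsoid (Section \ref{sec:other}).

\subsection{Off-center ellipsoidal shape}
\label{sec:skew}

Fix $k\ge2$, and normalize generators by $\int_0^\infty kt^{k-1}h(t)\,dt=1$. Let $\calE$ be any ellipsoid \eqref{eq:E} containing the origin in its interior, so that $\Sigma-cc^T$ is positive definite. With independent $\omega\sim\chi^2(k+1)$ and $g\sim N_p(0,I)$, put
\begin{equation}
\label{eq:VG}
x=\omega c+\sqrt\omega\,(\Sigma-cc^T)^{1/2}g .
\end{equation}
This is a known distribution, a member of the variance-gamma or generalized asymmetric Laplace family (Kotz, Kozubowski and Podg\'orski \cite{KKP01}). Its $k$-dimensional marginals are the skew Laplace distributions of Arslan \cite{Ars10}.

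To verify \eqref{eq:form}, choose linear coordinates in $E$ in which $x_E=\omega b+\sqrt\omega\,g'$ with $g'\sim N_k(0,I)$. In these coordinates $\calE_E$ has center $b$ and matrix $I+bb^T$. The density of $x_E$ is proportional to
\[
e^{b^Ty}\int_0^\infty t^{-1/2}
\exp\Bigl\{-\frac{\|y\|^2}{2t}-\frac{(1+\|b\|^2)t}2\Bigr\}\,dt
\ \propto\ e^{-r(y)},
\]
where $r(y)=(1+\|b\|^2)^{1/2}\|y\|-b^Ty$. Take the first axis along $b$ and write $y=(y_1,y')$. Then $r(y)\le1$ reads
\[
\frac{(y_1-\|b\|)^2}{1+\|b\|^2}+\|y'\|^2\le1 .
\]
Thus $r$ is the gauge of $\calE_E$, and \eqref{eq:form} holds with $h(t)=e^{-t}/k!$.

Multiplying \eqref{eq:VG} by an independent positive variable $S$ gives the generator $\Ex[S^{-k}e^{-t/S}]/k!$. By Bernstein's theorem, these are precisely the normalized completely monotone functions. When $c\ne0$, the resulting distribution has no center of symmetry, since its $k$-dimensional marginals have their unique mode at the origin and some have asymmetric contours.

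Conversely, suppose that $h$ occurs in \eqref{eq:form} for every $p>k$ and every $\calE$. Let $\calE$ be the unit ball centered at $(\delta,0,\ldots,0)$, where $0<\delta<1$. By the Cram\'er--Wold theorem, the law of $x$ is invariant under orthogonal maps fixing the first coordinate vector. So, given the first coordinate $y_1$, the other $p-1$ coordinates are spherically distributed.

The joint law of the first $k$ coordinates $(y_1,y')$ does not depend on $p$. Hence, for almost every $y_1$, the conditional law of $y'$ is a marginal of a spherical law in every higher dimension. By Schoenberg's theorem \cite{Sch38}, such a law is a scale mixture of centered normal laws. Its density is therefore almost everywhere a completely monotone function of $\|y'\|^2$. For $y_1>0$, the value $t$ of the gauge at $(y_1,y')$ is determined by
\[
\|y'\|^2=(1-\delta^2)t^2+2\delta y_1t-y_1^2,\qquad t\ge y_1/(1+\delta).
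\]
Thus, for almost every $y_1>0$, the function $h(t)$ agrees almost everywhere in this range with a completely monotone function of the right side. This is trivially true also when the marginal density at $y_1$ is zero.

Letting $y_1\downarrow0$, we see that $h$ has a smooth version on $(0,\infty)$. For this version and every $n\ge0$,
\[
\Bigl(-\frac1{(1-\delta^2)t+\delta y_1}\,\frac d{dt}\Bigr)^nh(t)\ge0,
\qquad t>\frac{y_1}{1+\delta}.
\]
By continuity this holds for all $y_1>0$. Fix $0<y_1<t$ and let $\delta\to1$ to obtain $(-1)^nh^{(n)}(t)\ge0$. This establishes a skewed counterpart of the theorems of Schoenberg and Kano.

\begin{theorem}
\label{th:skew}
Let $k\ge2$, and let $h$ be a normalized generator. The following are equivalent.
\begin{itemize}
\item[(i)] For every $p>k$ and every ellipsoid $\calE\subset\bbR^p$ containing the origin in its interior, some random vector in $\bbR^p$ satisfies \eqref{eq:form}.
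\item[(ii)] $h$ is almost everywhere equal to a completely monotone function.
\end{itemize}
The corresponding distributions are the scale mixtures of \eqref{eq:VG}.
\end{theorem}

More generators are available when $p\le k+2$. Let $b$ consist of the first $p$ coordinates of a uniform point on $\bbS^{k+1}$. By Archimedes' theorem, the $k$-dimensional marginals of $b$ are uniform on balls. Hence $S(c+\Sigma^{1/2}b)$ satisfies \eqref{eq:form} with $h(t)=\Ex[S^{-k}1(t\le S)]$, which can be any nonincreasing generator.

\subsection{Other shapes}
\label{sec:other}

Let $x\sim h(r(x))dx$ be star-shaped in $\bbR^p$. For a $k$-dimensional $E$ and $u\in\bbS_E$, put
\[
m_z(E,u)=\int_{E^\perp}r(u+w)^{-p-z}\,dw,
\qquad
B_z(E,u)=\frac{m_z(E,u)}{m_0(E,u)^{1+z/k}} .
\]
By \eqref{eq:projection}, the only possible gauge for $x_E$ is, up to a factor, $r_E(u)=m_0(E,u)^{-1/k}$. By the same formula, for imaginary $z$ the conditional expectation of $r_E(x_E)^z$ given the direction $u$ is $B_z(E,u)\hat h(p+z)/\hat h(p)$. The vector $x_E$ is star-shaped exactly when this does not depend on $u$. As $B_z$ is holomorphic in $z$ and $\hat h(p+z)\ne0$ near $z=0$, the criterion is
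\begin{equation}
\label{eq:criterion}
B_z(E,u)=B_z(E,u')\qquad\text{for all }u,u'\in\bbS_E,\ z\in i\bbR .
\end{equation}
This condition is closed in $E$ and does not involve $h$.

If the shape is not a centered ellipsoid, Theorem \ref{th:elliptical} provides $E,u,u',z$ violating \eqref{eq:criterion}. Suppose in addition that $r$ is real analytic away from the origin. For $g\in SO(p)$, the quantity $m_z(gE,gu)$ is the integral of $r(g\,\cdot)^{-p-z}$ against a fixed finite complex measure on $\bbS^{p-1}$. Hence $B_z(gE,gu)-B_z(gE,gu')$ is a real analytic function of $g$. It is not identically zero, so its zero set has Haar measure zero. We obtain the following supplement to Theorem \ref{th:elliptical}.

\begin{theorem}
\label{th:generic}
Let $2\le k<p$, and let $x\sim h(r(x))dx$ be star-shaped in $\bbR^p$. The set of $k$-dimensional subspaces $E$ for which $x_E$ is not star-shaped is open and does not depend on $h$. Unless the shape is a centered ellipsoid, this set is nonempty, and it has full measure if $r$ is real analytic away from the origin.
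\end{theorem}

For example, take $r(x)=(\sum_ix_i^4)^{1/4}$ with any generator. All coordinate marginals are star-shaped, whereas the marginal on a uniformly chosen $k$-dimensional subspace is almost surely not.

\section{Concluding remarks}
\label{sec:remarks}

We have shown that the elliptically contoured distributions form the largest subclass of the star-shaped distributions on $\bbR^p$, $p\ge3$, whose marginals remain star-shaped. If star-shapedness is required in one dimension $k$ only, with $2\le k<p$ and continuously varying shapes, then exactly one skewness vector can be added to the shape. In that case the shapes targeted by the estimator of \cite{Kam17} on the various projections are all governed by the $p(p+3)/2-1$ parameters of $\calE$ modulo dilation.

For uniform distributions, Theorem \ref{th:elliptical} is a characterization of ellipsoids. Let $K$ be the body of a gauge on $\bbR^p$. If, for every $k$-dimensional $E$, the volume of the section $K\cap(y+E^\perp)$ is a function of some gauge of $y\in E$, then $K$ is an ellipsoid centered at the origin.

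We do not know whether $(C_k)$ can be dropped from Theorem \ref{th:main}, or analyticity from Theorem \ref{th:generic}. Neither is assumed in Theorem \ref{th:elliptical}.

A location parameter can be introduced by translation, each marginal then being star-shaped about the projected location. Allowing an unrelated center for every marginal is a different problem, as the uniform distribution on a simplex $K$ shows. The upper level sets of its marginal density along a direction $v$ are the projections of the sets $K\cap(K+tv)$. In barycentric coordinates these sets are $\{x:x_i\ge t\max(v_i,0)\text{ for all }i\}$, so they are copies of $K$ contracted toward one point. Thus almost every $(p-1)$-dimensional marginal is star-shaped about a center depending on $v$. The classification of distributions with this weaker property remains open.

\begin{thebibliography}{99}

\bibitem{Ars10} O. Arslan (2010). An alternative multivariate skew Laplace distribution: properties and estimation. {\it Statistical Papers} {\bf 51}, 865--887.

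\bibitem{BN10} G. Balkema and N. Nolde (2010). Asymptotic independence for unimodal densities. {\it Advances in Applied Probability} {\bf 42}, 411--432.

\bibitem{Eat81} M. L. Eaton (1981). On the projections of isotropic distributions. {\it Annals of Statistics} {\bf 9}, 391--400.

\bibitem{FZ90} K.-T. Fang and Y.-T. Zhang (1990). {\it Generalized Multivariate Analysis}. Springer, Berlin.

\bibitem{FOS95} C. Fern\'andez, J. Osiewalski and M. F. J. Steel (1995). Modeling and inference with $v$-spherical distributions. {\it Journal of the American Statistical Association} {\bf 90}, 1331--1340.

\bibitem{Fri47} F. G. Friedlander (1947). Simple progressive solutions of the wave equation. {\it Proceedings of the Cambridge Philosophical Society} {\bf 43}, 360--373.

\bibitem{Ger91} P. G\'erard (1991). Microlocal defect measures. {\it Communications in Partial Differential Equations} {\bf 16}, 1761--1794.

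\bibitem{GK80} V. Guillemin and D. Kazhdan (1980). Some inverse spectral results for negatively curved 2-manifolds. {\it Topology} {\bf 19}, 301--312.

\bibitem{IP19} J. Ilmavirta and G. P. Paternain (2019). Functions of constant geodesic X-ray transform. {\it Inverse Problems} {\bf 35}, 065002.

\bibitem{Joh38} F. John (1938). The ultrahyperbolic differential equation with four independent variables. {\it Duke Mathematical Journal} {\bf 4}, 300--322.

\bibitem{JvN35} P. Jordan and J. von Neumann (1935). On inner products in linear, metric spaces. {\it Annals of Mathematics} {\bf 36}, 719--723.

\bibitem{Kam17} H. Kamiya (2017). Estimation of the shape of the density contours of star-shaped distributions. arXiv:1701.05994.

\bibitem{KTK08} H. Kamiya, A. Takemura and S. Kuriki (2008). Star-shaped distributions and their generalizations. {\it Journal of Statistical Planning and Inference} {\bf 138}, 3429--3447.

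\bibitem{Kan94} Y. Kano (1994). Consistency property of elliptical probability density functions. {\it Journal of Multivariate Analysis} {\bf 51}, 139--147.

\bibitem{KKP01} S. Kotz, T. J. Kozubowski and K. Podg\'orski (2001). {\it The Laplace Distribution and Generalizations}. Birkh\"auser, Boston.

\bibitem{LR16} E. Liebscher and W.-D. Richter (2016). Estimation of star-shaped distributions. {\it Risks} {\bf 4}, 44.

\bibitem{Sch38} I. J. Schoenberg (1938). Metric spaces and completely monotone functions. {\it Annals of Mathematics} {\bf 39}, 811--841.

\bibitem{Tar90} L. Tartar (1990). H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. {\it Proceedings of the Royal Society of Edinburgh A} {\bf 115}, 193--230.

\bibitem{Vil68} N. Ja. Vilenkin (1968). {\it Special Functions and the Theory of Group Representations}. American Mathematical Society, Providence.

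\bibitem{XS21} M. Xu and R. J. Samworth (2021). High-dimensional nonparametric density estimation via symmetry and shape constraints. {\it Annals of Statistics} {\bf 49}, 650--672.

\end{thebibliography}

\end{document}
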